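\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\BB}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}
\title[Lyapunov Exponents and Almost Periodic Solutions]{Lyapunov Exponents and Almost Periodic Solutions of Semilinear Equations with Additive Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

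\begin{abstract}
We study a semilinear stochastic differential equation with almost periodic coefficients, a stable linear part, a bounded regular nonlinearity of arbitrary size, and a nondegenerate additive fractional noise of any Hurst index. We prove that it has a $\theta$-almost periodic solution, where $\theta$ is the Wiener shift, as soon as none of its Lyapunov exponents vanishes. Under this condition, the solution is unique and adapted if the top exponent is negative. If the top exponent is positive, there is a continuum of such solutions, and all of them anticipate the noise. The condition cannot be removed: we construct a smooth planar equation of the same class, with top exponent zero, which has no $\theta$-almost periodic solution.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}

One of the oldest questions in the theory of almost periodic functions is whether a differential equation passes the almost periodicity of its coefficients on to one of its solutions. For ordinary differential equations, dissipativity is not enough \cite{FF}, and the classical positive results require stability or separation \cite{LZ}.

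For stochastic equations, the question was first studied in distribution, see \cite{DT,LW}. Almost periodicity in square mean fails in the simplest examples \cite{MR}. A notion which keeps track of the driving noise was proposed by Zhang and Zheng \cite{ZZ} and by Raynaud de Fitte \cite{RF}: a process $X$ is $\theta$-almost periodic if $t\mapsto X(t,\theta_{-t}\cdot)$ is almost periodic, $\theta$ being the Wiener shift. Marie and Raynaud de Fitte \cite{MRF} obtained a unique solution of this kind to
\begin{equation}\label{eq:main}
dX(t)=(AX(t)+b(t,X(t)))dt+\sigma(t)dB(t)\ ;\quad t\in\R,
\end{equation}
where $B$ is a $d$-dimensional fractional Brownian motion (fBm) of Hurst index $H>1/2$, the matrix $A$ is stable, and the Lipschitz constant of $b$ is small compared with the decay rate of $e^{tA}$. The existence results of \cite{RF,FQZ} also rest on contraction.

There is a reason to expect some such condition. The definition requires that two equations with slightly different coefficients, driven by the same noise, have solutions which are close in probability uniformly in time. This looks incompatible with sensitive dependence on initial conditions. We show that it is not, and that the only possible obstruction is a zero Lyapunov exponent.

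Throughout, $H\in]0,1[$, $A$ is stable, $b$ is bounded, $\sigma$ is uniformly invertible, and $b,\sigma$ are regular and almost periodic (Assumption \ref{ass}). These conditions on $b$ and $\sigma$ are stronger than those of \cite{MRF}, except that nothing is assumed to be small.

After the preliminaries of Section \ref{s:prelim}, we prove in Section \ref{s:lyap} that Equation \eqref{eq:main} has deterministic Lyapunov exponents $\lambda_1\geqslant\dots\geqslant\lambda_d$. They are attained at every point of the hull of the coefficients, with uniform estimates. The analogous statement is false for deterministic almost periodic linear systems \cite{Mil}.

Section \ref{s:ap} contains the main result, Theorem \ref{t:main}: \emph{if no $\lambda_k$ vanishes, Equation \eqref{eq:main} has a $\theta$-almost periodic solution.} It is unique and adapted when $\lambda_1<0$. When $\lambda_1>0$ there is a continuum of them and none is adapted, although they approximate the usual adapted solutions on arbitrarily long intervals. In the plane, the theorem leaves out only the case $\lambda_1=0$.

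In Section \ref{s:ex} we give explicit equations with $\lambda_1>0>\lambda_2$. We then show that the exception is real: \emph{for every $H$, there is a smooth planar equation with $A=-I$, $\sigma=I$ and $\lambda_1=0$ which has no $\theta$-almost periodic solution} (Theorem \ref{t:counter}).

Let us describe the closest earlier work. Negative exponents are known to lead to synchronization under suitable conditions, see \cite{LJ,FGS}, and \cite{BG} for autonomous fractional equations. Lemma \ref{l:neg} follows that line of argument. For independent random diffeomorphisms, a positive exponent rules out synchronization \cite{LY}. The model for the chaotic case is Katok's closing lemma \cite{Katok}. Random periodic orbits and random horseshoes have been constructed for systems which are Anosov on fibers \cite{HLL}, and random horseshoes for nonuniformly expanding maps with diffusive noise \cite{LTT}. Anticipating periodic solutions appear in Feng, Zhao and Zhou \cite{FZZ}, who approach Brownian equations through Schauder's theorem. We do not use their result. In general, topological fixed point theorems fail for random dynamical systems \cite{OO}.

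The difficulty specific to almost periodicity is that ergodic theory produces objects defined at almost every point of the hull, and depending measurably on it. We need a solution at every point, depending continuously on it. Theorem \ref{t:counter} shows that this can fail. We obtain continuity from the uniform estimates of Section \ref{s:lyap}, a majority argument at all scales, and a continuous selection theorem.

Several techniques are borrowed. Section \ref{s:lyap} adapts ideas of Furstenberg and Kifer \cite{FK} and of semi-uniform ergodic theorems \cite{SS}. Girsanov's theorem is applied to the fBm as in Hairer \cite{Hairer}. The shadowing lemma patches Green functions of finite windows, as is done in localization theory \cite{Bourgain}. The chaotic example is inspired by \cite{BXY}.

\medskip
\noindent\textbf{Notations and conventions:}
\begin{enumerate}
\item The singular values of a matrix $M$ are $s_1(M)\geqslant\dots\geqslant s_d(M)$. Thus $\|\Lambda^kM\|=s_1(M)\cdots s_k(M)$.
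\item The space $\LL^0$ carries the distance $\E(|\xi-\xi'|\wedge1)$.
\item A \emph{step} is a smooth nondecreasing function equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$.
\item The value of the constant $C$ may change from line to line.
\end{enumerate}

\section{Preliminaries}\label{s:prelim}

\subsection{$\theta$-almost periodic solutions and the hull}

Let $\Omega$ be the set of paths $\omega:\R\to\R^d$ which vanish at $0$, grow at most linearly, and are locally H\"older continuous of every order less than $H$. Let $\PP$ be the law on $\Omega$ of the two-sided fBm $B$. The shift $\theta_t\omega=\omega(t+\cdot)-\omega(t)$ preserves $\PP$ and is mixing. The increments of $B$ before time $t$ generate a $\sigma$-field $\F_t$. The word \emph{adapted} refers to this filtration, up to null sets.

\begin{definition}
Let $p=0$ or $p\in[1,\infty[$. A process $X$ is \emph{$\theta$-almost periodic} in $\LL^p$ if
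\[
\widehat X:t\in\R\longmapsto X(t,\theta_{-t}\cdot)\in\LL^p(\Omega;\R^d)
\]
is continuous and almost periodic in Bohr's sense. It is \emph{$\theta$-$\tau$-periodic} if $\widehat X$ is $\tau$-periodic.
\end{definition}

This is the notion of \cite{RF,MRF}, because $X(t+\tau,\theta_{-\tau}\cdot)=\widehat X(t+\tau)\circ\theta_t$ and $\theta$ acts continuously and isometrically on $\LL^p$. The following assumption is in force in the whole paper.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The eigenvalues of $A$ have negative real parts.
\item The function $b$ is bounded and differentiable in $x$, the derivative $\partial_2b$ is bounded, and
\begin{gather*}
\|\partial_2b(t,x)-\partial_2b(t,x')\|\leqslant C|x-x'|,\\
|b(t,x)-b(s,x)|\leqslant C(1+|x|)|t-s|.
\end{gather*}
\item The function $\sigma$ is Lipschitz, and $\sigma(t)^{-1}$ exists and is bounded.
\item The functions $\sigma$ and $b$ are almost periodic in $t$, the latter uniformly for $x$ in compact sets.
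\end{enumerate}
\end{assumption}

Integrals against $B$ are defined by parts, so Equation \eqref{eq:main} is solved path by path. Its flow is denoted by $\varphi_{s,t}$.

Let $G$ be the closure of the integer translates of $g_*:=(b,\sigma)$, for the convergence which is uniform in $t$ and locally uniform in $x$. Its elements are called \emph{phases}. They satisfy Assumption \ref{ass} with the same constants, and by interpolation $\partial_2b$ depends continuously on the phase. The translation $g\mapsto g+1$ is a minimal isometry of the compact metric space $G$. It has a unique invariant probability $\mu$, which has full support. Put $\Theta(g,\omega):=(g+1,\theta_1\omega)$. Since $\theta_1$ is mixing, $\mu\otimes\PP$ is ergodic, and it is the only $\Theta$-invariant probability with second marginal $\PP$.

The objects below depend on $(g,\omega)$, which is usually omitted. Let
\[
N(t):=\int_{-\infty}^te^{(t-s)A}\sigma(s)dB(s).
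\]
Then $X$ solves \eqref{eq:main} if and only if $Y=X-N$ solves
\begin{equation}\label{eq:Y}
\dot Y(t)=F(t,Y(t)),\qquad F(t,y):=Ay+b(t,N(t)+y).
\end{equation}
Fix a deterministic $L\geqslant1$ which bounds $\partial_2F$ and its Lipschitz constant in $y$. The flow $\Phi_{s,t}$ of \eqref{eq:Y} satisfies $\Phi_{s+1,t+1}=\Phi_{s,t}\circ\Theta$. For each $\omega$, $N(t)$ is continuous in $g$, since convergence in $G$ implies bounded weak convergence of $\dot\sigma$. Hence $\Phi_{s,t}(y)$ and its derivative are continuous in $(g,y)$.

Let $J$ be the elliptic part of $A$. It is semisimple with imaginary spectrum, it commutes with $A$, and $A-J$ has real spectrum. We choose the inner product so that $e^{tJ}$ is orthogonal and $\langle Ax,x\rangle\leqslant-\mathfrak m|x|^2$ with $\mathfrak m>0$. Then
\[
|Y(t)|\leqslant e^{-\mathfrak m(t-s)}|Y(s)|+(1-e^{-\mathfrak m(t-s)})\|b\|_\infty/\mathfrak m\ ;\quad s\leqslant t.
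\]
Fix a closed ball $\BB$ centered at $0$, of radius at least $1+\|b\|_\infty/\mathfrak m$. It is forward invariant and absorbing. A $\theta$-almost periodic solution in $\LL^0$ is bounded in probability, so $X-N$ stays in $\BB$. By uniform integrability, it is then $\theta$-almost periodic in every $\LL^p$, and we no longer specify $p$.

We say that such a solution has \emph{no new frequency} if $\widehat X(\cdot+\tau_k)\to\widehat X$ uniformly whenever $g_*+\tau_k\to g_*$ with $\tau_k\in\R$. For $\tau$-periodic coefficients, this implies $\theta$-$\tau$-periodicity. If the coefficients are not constant in time, they have a nonzero Fourier exponent. In that case we choose the time unit so that this exponent is $2\pi$, as the self-similarity of $B$ allows.

\begin{lemma}\label{l:section}
Let $\xi:G\to\LL^0(\Omega;\R^d)$ be continuous and such that, for every $g$,
\[
\Phi_{0,1}(\xi(g))=\xi(g+1)\circ\theta_1\quad\text{a.s.}
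\]
Then, at the phase $g_*$, the solution with $X(0)=N(0)+\xi(g_*)$ is $\theta$-almost periodic. It has no new frequency if the coefficients are not constant in time.
\end{lemma}

\begin{proof}
The map $\Psi(g,r):=[N(r)+\Phi_{0,r}(\xi(g))]\circ\theta_{-r}$ is uniformly continuous from $G\times[0,1]$ to $\LL^0$, and $\widehat X(n+r)=\Psi(g_*+n,r)$. So $\widehat X$ is uniformly continuous, and every integer $n$ with $g_*+n$ close enough to $g_*$ is an $\eps$-almost period. Such integers are relatively dense. If $2\pi$ is a Fourier exponent of $g_*$, then $g_*+\tau_k\to g_*$ forces $e^{2\pi i\tau_k}\to1$. This gives the last claim.
\end{proof}

Let $U$ be an auxiliary uniform variable independent of $B$, and put $\G_t:=\F_t\vee\sigma(U)$. The solutions that we construct will not depend on $U$. A \emph{trajectory} is a solution $y$ to \eqref{eq:Y} on $[a,\infty[$, with $a\in\Z$. It is \emph{causal} if $y(a)$ is $\G_a$-measurable and $\BB$-valued. If $X$ has a deterministic initial value, then $X-N$ eventually coincides with one of countably many causal trajectories, namely those started from the projections on $\BB$ of $X(a)-N(a)$.

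For a measurable path $x$, let $M_{s,t}[x]$ be the resolvent from time $s$ to time $t$ of $A+\partial_2b(\cdot,x(\cdot))$. Along a trajectory $y$, we write $M_{s,t}:=M_{s,t}[N+y]$. Note that $\|M_{s,t}\|\leqslant e^{L|t-s|}$.

\subsection{Compactness and selection}

The first lemma is the compactness and portmanteau theorem for Young measures \cite{CRV}. The limit kernel is $\F_0$-measurable because $\LL^2(\F_0)$ is weakly closed, and it is realized by means of $U$.

\begin{lemma}\label{l:young}
Let $\zeta_k$ be $\G_0$-measurable variables with values in a compact metric space. There is a $\G_0$-measurable $\zeta$ such that, along a subsequence,
\[
\liminf_k\E f(\omega,\zeta_k)\geqslant\E f(\omega,\zeta)
\]
for every bounded measurable $f$ which is lower semicontinuous in its second variable.
\end{lemma}

A family of events $E(g)\subset\Omega$ is called \emph{l.s.c.} if $\PP(E(g)\setminus E(g'))\to0$ as $g'\to g$. This property is preserved by countable unions and finite intersections. It is also preserved by $\bigcap_jE_j(g)$ when $\sum_j\sup_g\PP(E_j(g)^c)<\infty$.

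\begin{lemma}\label{l:select}
Let $E_k(g)$, $k\in\mathbb N$, be l.s.c.\ families which cover $\Omega$ a.s.\ for each $g$. There is a map $k:G\to\LL^0(\Omega;\mathbb N)$, continuous in probability, such that $\omega\in E_{k(g,\omega)}(g)$ a.s.\ for each $g$. At one phase, any value satisfying this constraint can be prescribed.
\end{lemma}

\begin{proof}
We use Fryszkowski's theorem \cite{Fry,BC}. Over a nonatomic probability space, a lower semicontinuous multifunction from a compact metric space to $\LL^1(\Omega;\ell^1)$, with nonempty closed decomposable values, has a continuous selection. Here \emph{decomposable} means stable under $(u,v)\mapsto u\mathbf 1_E+v\mathbf 1_{E^c}$.

Identify $\mathbb N$ with the unit basis of $\ell^1$. The admissible variables at $g$ form a nonempty closed decomposable set. If $k$ is admissible at $g$, it violates the constraint at $g'$ with probability $\sum_j\PP(\{k=j\}\setminus E_j(g'))$, which tends to $0$ as $g'\to g$. So the multifunction is lower semicontinuous. It remains so if one of its values is shrunk to a singleton.
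\end{proof}

\subsection{Perturbations of the fBm}

\begin{lemma}\label{l:girsanov}
Fix $T>0$ and $\alpha\in](H-1/2)_+,H[$. Let $f_k$ be $(\G_t)$-adapted processes vanishing outside $[0,T]$, whose $\alpha$-H\"older norms on $\R$ are bounded in probability. Put $B_k:=B+\int_0^\cdot f_k$. If $\PP((U,B)\in E_k)\to0$, then $\PP((U,B_k)\in E_k)\to0$. In particular, each $(U,B_k)$ has all the almost sure properties of $(U,B)$.
\end{lemma}

\begin{proof}
Realize $B$ as the Mandelbrot--Van Ness transform of a two-sided Brownian motion. Adding $\int f_k$ to $B$ amounts to adding $\int u_k$ to the Brownian motion, where $u_k$ is a constant multiple of the left-sided fractional derivative of $f_k$ of order $H-1/2$ (a fractional integral if $H<1/2$); see \cite{Hairer}. The process $u_k$ is adapted and vanishes on $\R_-$. By the explicit formulas,
\[
|u_k(t)|\leqslant C\|f_k\|_\alpha(1+t)^{-H-1/2}.
\]
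So $\int_0^\infty|u_k|^2$ is bounded in probability. Stop $u_k$ when its energy reaches $c$. Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\PP((U,B_k)\in E_k)\leqslant e^{c/2}\PP((U,B)\in E_k)^{1/2}+\PP\Big(\int_0^\infty|u_k|^2\geqslant c\Big).\qedhere
\]
\end{proof}

\begin{remark}\label{r:surgery}
Let $X=N+y$, with $y$ causal and started at $0$. If $h$ is $C^1$ and $h(0)=0$, then $X+h$ is the solution with the same initial value driven by $B+\int_0^\cdot f$, where
\[
f=\sigma^{-1}\big(\dot h-Ah-b(\cdot,X+h)+b(\cdot,X)\big).
\]
We use two choices of $h$. The first is a deterministic $h\in C_c^\infty(]0,T[)$. The second is $h=\psi\cdot(y'-y)$, where $\psi$ is a step and $y'$ is another causal trajectory. In that case $X+h=N+y'$ after time $1$, and
\[
\sigma f=\dot\psi\,(y'-y)+\psi\,\big(b(\cdot,N+y')-b(\cdot,X)\big)-b(\cdot,X+h)+b(\cdot,X)
\]
vanishes outside $[0,1]$. In both cases $\|f\|_\alpha\leqslant C(1+\|N\|_{C^\alpha([0,T])})$. So Lemma \ref{l:girsanov} applies, uniformly in the phase and in the trajectories.
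\end{remark}

\begin{lemma}\label{l:average}
\begin{enumerate}
\item For every phase and $s<t$, $e^{(t-s)A}$ is a limit of matrices $M_{s,t}[x]$.
\item Let $\Delta\geqslant0$ be a measurable function of $(g,\omega_{|\R_+})$ which is not a.e.\ zero. There is an integer $T$ such that, with positive $\mu\otimes\PP$-probability,
\[
\sup_{y\in\BB}|N(0)+\Phi_{-T,0}(y)|<\Delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\overline b_r(t,x)$ be the mean of $b(t,x+\cdot)$ over $[0,r]^d$. Since $b$ is bounded, $\|\partial_2\overline b_r\|_\infty\leqslant C/r$. Let $\zeta$ be a continuous path equidistributed in $[0,r]^d$, and put $\zeta_k(t):=\zeta(kt)$. By the Arzel\`a--Ascoli theorem and uniqueness for the limit equations, $M_{s,t}[\zeta_k]$ converges to the resolvent of $A+\partial_2\overline b_r(\cdot,0)$. Likewise, the flow of
\begin{equation}\label{eq:control}
\dot Y=AY+b(t,\zeta_k(t)+Y)
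\end{equation}
converges locally uniformly to that of $\dot Y=AY+\overline b_r(t,Y)$. Letting $r\to\infty$ proves (1).

For (2), choose $\Delta_0,c>0$ with $(\mu\otimes\PP)(\Delta>\Delta_0)>c$. Choose $\rho$ such that $N(t)+\BB\subset\{|x|\leqslant\rho\}$ with probability at least $1-c$, for all $g$ and $t$. Take $r$ with $C/r\leqslant\mathfrak m/2$ and $T$ with $2\rho e^{-\mathfrak mT/2}<\Delta_0/2$.

Fix $g$. For large $k$, the flow of \eqref{eq:control} from $-T$ to $0$ sends $\{|x|\leqslant\rho\}$ within $\Delta_0/2$ of some point $p$. Modify $\zeta_k$ on two short intervals so that $\zeta_k(-T)=0$ and $\zeta_k(0)=-p$. As $b$ is bounded, this changes the flow arbitrarily little. Now $\zeta_k+Y$ solves \eqref{eq:main} for the driving path $d\omega=\sigma^{-1}(d\zeta_k-A\zeta_kdt)$. Therefore the set $O$ of continuous paths on $[-T,0]$, null at $0$, for which $\varphi_{-T,0}(\{|x|\leqslant\rho\})\subset\{|x|<\Delta_0\}$ is nonempty. It is also open.

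Countably many translates of $O$ by paths $\int_0^\cdot f$, with $f\in C_c^\infty(]-T,0[)$, cover the path space. These translations preserve null sets by Lemma \ref{l:girsanov}. They leave invariant the event
\[
E:=\{\Delta>\Delta_0\}\cap\{N(-T)+\BB\subset\{|x|\leqslant\rho\}\}.
\]
So $\PP(E\cap O)>0$ whenever $\PP(E)>0$, and this holds on a set of phases of positive measure.
\end{proof}

\section{Lyapunov exponents of Equation (\ref{eq:main})}\label{s:lyap}

\begin{theorem}\label{t:lyap}
Under Assumption \ref{ass}, there are numbers $\lambda_1\geqslant\dots\geqslant\lambda_d$, of nonpositive sum, with the following property. Let $\eps>0$. Along a causal trajectory on $[a,\infty[$, consider the event that
\begin{equation}\label{eq:lyap}
|\log s_k(M_{s,t})-(t-s)\lambda_k|\leqslant\eps n
\end{equation}
for all $k$, all $n\geqslant n_0$ and all $s\leqslant t$ in $[-n,n]\cap[a,\infty[$. Its probability tends to $1$ as $n_0\to\infty$, uniformly in the phase, in $a$ and in the trajectory.
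\end{theorem}

In particular, $t^{-1}\log s_k(D\varphi_{0,t}(x))\to\lambda_k$ a.s., for every phase and every $x\in\R^d$.

In this section we may assume that $A$ has real spectrum. Indeed, $e^{-tJ}X$ solves an equation which satisfies Assumption \ref{ass} and has linear part $A-J$. If $g=\lim(g_*+n_k)$, let $Q$ be a limit point of $e^{n_kJ}$. The orthogonal change of variable $Q^{-1}e^{-tJ}$ turns the phase $g$ into a phase of the new equation.

The matrices $A+\partial_2b(t,x)$ act on $\Lambda^k\R^d$ as derivations. Choose a maximal chain of subspaces invariant under all of them. Its successive quotients, called \emph{factors}, are irreducible. The resolvents act on each factor $W$, and this action is denoted by $M^W$.

\begin{lemma}\label{l:block}
For each factor $W$ there is a number $\gamma_W$ with the following property. For every $\eps>0$ and every large integer $T$, there is a bounded $\F_0$-measurable $D\geqslant0$ with $\E D\leqslant\eps$ such that
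\begin{equation}\label{eq:block}
\big|\E\big(\log|M^W_{m,m+T}v|\,\big|\,\G_m\big)-T\gamma_W\big|\leqslant T\,D\circ\theta_m
\end{equation}
for every phase, every $m\in\Z$, every causal trajectory started by time $m$, and every $\G_m$-measurable unit vector $v\in W$.
\end{lemma}

\begin{proof}
Let $K$ be the product of $G$, $\BB$ and the projective space of $W$. On $\Omega\times K$, put
\[
\mathcal T(\omega,g,y,v):=(\theta_1\omega,g+1,\Phi_{0,1}(y),M^W_{0,1}v).
\]
Call \emph{causal measure} the law of $(\omega,\zeta)$ for a $K$-valued $\G_0$-measurable $\zeta$. These measures form a convex set which $\mathcal T$ preserves. By Lemma \ref{l:young}, Ces\`aro averages of their iterates have limit points, and these are invariant causal measures.

Under an invariant causal measure, the limits
\[
\gamma:=\lim n^{-1}\log\|M^W_{0,n}\|\quad\text{and}\quad\gamma':=\lim n^{-1}\log|M^W_{0,n}v|
\]
exist a.s., by the theorems of Kingman and Birkhoff. Put $\mathcal H_n:=\F_n\otimes\mathcal B(K)$. The flow being invertible, $\mathcal T^{-n}\mathcal H_0=\mathcal H_n$. For a bounded invariant function $f$, the number $\|f-\E(f|\mathcal H_n)\|_1$ is thus independent of $n$, and it tends to $0$. So $\gamma$ and $\gamma'$ are a.s.\ functions of $(\omega_{|\R_-},\zeta)$. Consequently, they are a.s.\ unchanged when $X$ is replaced by $X+h$ as in Remark \ref{r:surgery}.

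\smallskip
\emph{Step 1.} Take two invariant causal measures. Both project to $\mu\otimes\PP$, so they can be realized by $\G_0$-measurable variables with a common phase, conditionally independent given $(g,\omega)$. The second choice of $h$ shows that the two values of $\gamma$ agree a.s. Being conditionally independent, they are functions of $(g,\omega)$. By ergodicity they equal a constant $\gamma_W$, which does not depend on the measure.

\smallskip
\emph{Step 2.} Let us prove that $\gamma'=\gamma_W$ a.s. Given $(g,v)$, let $V_t$ be the span of the vectors $M^W_{0,t}[x]v$, over all measurable paths $x$. Then $M^W_{s,t}[x]V_s\subset V_t$. So the dimension of $V_t$ is eventually constant, and from then on
\[
M^W_{s,t}[x]V_s=V_t\quad\text{for every path }x.
\]
By Lemma \ref{l:average}.(1), $V_t$ then moves under the action of $e^{tA}$. As the spectrum is real, the Pl\"ucker coordinates of $V_t$ are real exponential polynomials. Hence $V_t$ converges to a subspace $V_\infty\neq\{0\}$. Translate the last display by integers $n_k\to\infty$ with $g+n_k\to g_*$. We find that $V_\infty$ is invariant under all the resolvents at the phase $g_*$, and so under all the matrices $A+\partial_2b(t,x)$. Thus $V_\infty=W$, and $V_n=W$ for large $n$.

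The matrix $M_{0,n}[x]$ is continuous in $x$ for the convergence in measure. So $V_n$ is already spanned by the vectors $M^W_{0,n}[X+h]v$, with $h$ in a fixed countable subset of $C_c^\infty(]0,n[)$. Almost surely, each of them grows at the rate $\gamma'$ under $M^W_{n,m}[X]$ as $m\to\infty$. Therefore $\gamma_W\leqslant\gamma'$, and the converse inequality is obvious.

\smallskip
\emph{Step 3.} With a regular conditional probability, $T^{-1}\E(\log|M^W_{0,T}v|\,|\,\F_0)$ is a continuous function on $K$. Let $\underline a_T$ and $\overline a_T$ be its minimum and maximum. Start from an $\F_0$-measurable maximizer, and average the first $T$ iterates of the corresponding causal measure. The integral of $\log|M^W_{0,1}v|$ for this average is $\E\overline a_T$. For every limit point as $T\to\infty$, this integral is $\gamma_W$ by Step 2. So $\E\overline a_T\to\gamma_W$, and likewise $\E\underline a_T\to\gamma_W$.

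Under an invariant causal measure, $T^{-1}\E(\log|M^W_{0,T}v|\,|\,\G_0)$ lies between $\underline a_T$ and $\overline a_T$, and tends to $\gamma_W$ in $\LL^1$. Hence $D:=|\overline a_T-\gamma_W|\vee|\underline a_T-\gamma_W|$ tends to $0$ in $\LL^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lyap}]
Take $T$ and $D$ as in Lemma \ref{l:block}. Let $i\leqslant j$ be multiples of $T$ in $[-n,n]\cap[a,\infty[$, and let $v$ belong to an orthonormal basis of $W$. Cut $[i,j]$ into blocks of length $T$. Then $\log|M^W_{i,j}v|-(j-i)\gamma_W$ is a sum of bounded martingale differences, plus a term at most $T\sum_{|l|\leqslant n/T}D\circ\theta_{lT}$ in absolute value.

By Birkhoff's theorem, the latter is at most $3\eps n$ beyond a random rank which depends only on $D$. By Azuma's inequality, the martingale exceeds $\eps n$ in absolute value with probability at most $2e^{-cn}$. There are $O(n^2)$ choices of $(i,j,v)$. So, with probability tending uniformly to $1$ as $n_0\to\infty$,
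\[
\big|\log\|M^W_{s,t}\|-(t-s)\gamma_W\big|\leqslant5\eps n
\]
for all the $n,s,t$ of the statement.

Let $\ell_k$ be the largest $\gamma_W$ among the $q$ factors of $\Lambda^k\R^d$. The matrices $\Lambda^kM_{i,i+1}$ are bounded and block triangular. Each block of $\Lambda^kM_{i,j}$ is a sum of $O(n^q)$ products, each made of at most $q$ diagonal stretches separated by bounded matrices. Hence
\[
\big|\log\|\Lambda^kM_{s,t}\|-(t-s)\ell_k\big|\leqslant C\eps n
\]
for large $n$. This is \eqref{eq:lyap}, with $\lambda_k:=\ell_k-\ell_{k-1}$ and $\ell_0:=0$. Finally, $\Phi_{0,n}$ injects $\BB$ into itself. So $\E|\det M_{0,n}|\leqslant1$ when $y(0)$ is uniform in $\BB$, and $\sum_k\lambda_k\leqslant0$.
\end{proof}

\begin{remark}\label{r:nonlinear}
Let $W=V/V'$ be a factor of $\R^d$. The difference $z=y'-y$ of two causal trajectories solves the linear equation of matrix $\int_0^1\partial_2F(t,y+uz)du$. This matrix preserves $V$ and $V'$, and it lies within $L|z(t)|$ of $\partial_2F(t,y)$. Assume that $z(m)\in V\setminus V'$, and let $\overline z$ be the class of $z$ in $W$. Then
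\[
\log|\overline z(m+T)|-\log|\overline z(m)|
\]
is at most $LT$ in absolute value. Moreover, after adding a small constant to $D$, there is $c>0$ such that this increment satisfies \eqref{eq:block} on the event $\{|z(m)|\leqslant c\}$.
\end{remark}

\begin{lemma}\label{l:separate}
If $\lambda_1>0$, there are $c>0$ and two points of $\BB$ whose trajectories $y,y'$ from time $0$, at the phase $g_*$, satisfy $\PP(|y(n)-y'(n)|>c)>c$ for infinitely many integers $n$.
\end{lemma}

\begin{proof}
Take a factor $W=V/V'$ of $\R^d$ with $\gamma_W=\lambda_1$, and two points whose difference lies in $V\setminus V'$. Apply Remark \ref{r:nonlinear} with $\E D\leqslant\lambda_1/2$. The mean increment of $\log|\overline z|$ on $[lT,(l+1)T]$ is at least
\[
T\lambda_1/2-CT\,\PP(|z(lT)|>c).
\]
Since $\log|\overline z|$ is bounded above, these probabilities do not tend to $0$. It remains to decrease $c$.
\end{proof}

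\section{Almost periodic solutions when no exponent vanishes}\label{s:ap}

\begin{theorem}\label{t:main}
Under Assumption \ref{ass}, suppose that $\lambda_k\neq0$ for every $k$.
\begin{enumerate}
\item Equation \eqref{eq:main} has a $\theta$-almost periodic solution.
\item If $\lambda_1<0$, this solution is unique and adapted.
\item If $\lambda_1>0$, there is a continuum of $\theta$-almost periodic solutions, and no $\theta$-almost periodic solution is adapted.
\item For every $x\in\R^d$ and $\eps>0$ there is $T>0$ such that, for every $T'>T$, some $\theta$-almost periodic solution $X$ satisfies
\[
\PP\Big(\sup_{t\in[T,T']}|X(t)-\varphi_{0,t}(x)|>\eps\Big)\leqslant\eps.
\]
\end{enumerate}
If the coefficients are not constant in time, the solution of {\rm(1)} and the continuum of {\rm(3)} can be taken with no new frequency. They are then $\theta$-$\tau$-periodic when the coefficients are $\tau$-periodic.
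\end{theorem}

The solution will be obtained by gluing pieces of causal trajectories. Subsection \ref{ss:shadow} shows that small jumps at suitable times can be corrected. Subsection \ref{ss:link} shows that two such jumps lead from any causal trajectory to any other. Subsection \ref{ss:adapted} deals with adaptedness, and Subsection \ref{ss:proof} chooses the pieces continuously in the phase.

\subsection{Shadowing}\label{ss:shadow}

Here and in Subsection \ref{ss:link}, no exponent vanishes. Put
\[
\chi:=\tfrac12\min_k|\lambda_k|\leqslant L\quad\text{and}\quad\eta:=\frac{\chi}{80L}.
\]
A \emph{window} of a trajectory on $[a,\infty[$ is a pair of reals $(s,r)$ with $r\geqslant1$ and $s-r\geqslant a$. We attach to it the matrices
\[
P:=M_{s-r,s},\qquad Q:=M_{s,s+r}^{-1},\qquad\Sigma:=PP^*+QQ^*.
\]
The window is \emph{good} if the smallest eigenvalue of $\Sigma$ is greater than $e^{2\chi r}$, and \emph{bad} otherwise. Let $\pi(S)$ be the supremum, over phases, causal trajectories and $t\in\Z$, of the probability that some bad window satisfies $r\geqslant S\vee\eta|s-t|$.

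\begin{lemma}\label{l:pi}
$\pi(S)\to0$ as $S\to\infty$.
\end{lemma}

\begin{proof}
By translation, take $t=0$. Then $[s-r,s+r]\subset[-n,n]$ with $n=O(r)$, so we may assume that \eqref{eq:lyap} holds there with errors $O(\eps r)$. We have $\Sigma=Q(I+M_{s-r,s+r}M_{s-r,s+r}^*)Q^*$, whence
\[
\log\det\Sigma=-2r\sum_k\lambda_k+4r\sum_k\lambda_k^++O(\eps r)=2r\sum_k|\lambda_k|+O(\eps r).
\]
The product of the $d-1$ largest eigenvalues of $\Sigma$ is
\[
\|\Lambda^{d-1}[P\ Q]\|^2\leqslant C\max_{0\leqslant j<d}\|\Lambda^jP\|^2\|\Lambda^{d-1-j}Q\|^2.
\]
Up to $O(\eps r)$, the logarithm of the $j$-th term is
\[
2r(\lambda_1+\dots+\lambda_j-\lambda_{j+2}-\dots-\lambda_d)\leqslant2r\sum_k|\lambda_k|-4\chi r.
\]
So the smallest eigenvalue is at least $e^{4\chi r-O(\eps r)}$, and the window is good if $\eps$ is small.
\end{proof}

Fix an integer $R\geqslant1$ such that $\pi(R)\leqslant1/2$ and $8re^{L-\chi r/2}\leqslant1/4$ for $r\geqslant R$. Let $\delta>0$.

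\begin{definition}
A trajectory on $[a,\infty[$ is \emph{regular} at an integer $t\geqslant a+R$ if all its windows with $r\geqslant R+\eta|s-t|$ are good. Two trajectories \emph{meet} at $t$ if both are regular at $t$ and their distance at $t$ is less than $\delta$. A \emph{route} is a sequence of trajectories $y_k$ together with increasing integers $t_k$, such that $y_{k-1}$ and $y_k$ meet at $t_k$.
\end{definition}

\begin{lemma}\label{l:shadow}
There are $\delta_0,C_0>0$ such that, for $\delta\leqslant\delta_0$, one can assign to each route indexed by $\Z$ a solution $Y$ to \eqref{eq:Y} on $\R$ with
\[
|Y-y_k|\leqslant C_0\delta\quad\text{on }[t_k,t_{k+1}[.
\]
The assignment is measurable and commutes with integer translations. Moreover, for fixed $\omega$, $Y(0)$ converges when the phases converge and, on each bounded interval, the meeting times and starting times are eventually constant while the initial values converge.
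\end{lemma}

\begin{proof}
Put $r(s):=R+\eta\min_k|s-t_k|$. On $[t_k,t_{k+1}[$, put
\[
z(t):=y_k(t)+(1-t+t_k)_+\big(y_{k-1}(t_k)-y_k(t_k)\big).
\]
The path $z$ is continuous. Its defect $e:=F(\cdot,z)-\dot z$ is bounded by $(L+1)\delta$ and supported in $\bigcup_k[t_k,t_k+1]$.

Let $s\in[t_k,t_{k+1}[$. As $y_k$ is regular at $t_k$ and at $t_{k+1}$, the pair $(s,r(s))$ is a good window of $y_k$. With the matrices of this window and the resolvent along $y_k$, define for $|t-s|\leqslant r(s)$
\[
\Gamma_0(t,s):=\begin{cases}M_{s,t}QQ^*\Sigma^{-1}&\text{if }t\geqslant s,\\-M_{s,t}PP^*\Sigma^{-1}&\text{if }t<s.\end{cases}
\]
This kernel jumps by $I$ at $t=s$. Its values at the two ends are $Q^*\Sigma^{-1}$ and $-P^*\Sigma^{-1}$, whose norms are at most $e^{-\chi r(s)}$. Hence
\[
\|\Gamma_0(t,s)\|\leqslant e^{L(r(s)-|t-s|)-\chi r(s)}.
\]
Put $\Gamma(t,s):=\big(1\wedge(r(s)-|t-s|)_+\big)\Gamma_0(t,s)$ and $\Gamma v(t):=\int\Gamma(t,s)v(s)ds$. For bounded $v$, the function $u=\Gamma v$ satisfies
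\[
\dot u-\partial_2F(\cdot,z)u=v+\mathcal Ev.
\]
The kernel $\mathcal E$ has two terms. The first comes from the derivative of the cutoff, and is at most $e^{L-\chi r(s)}$. The second is $(\partial_2F(t,y_k(t))-\partial_2F(t,z(t)))\Gamma(t,s)$. It vanishes unless some $t_j$ lies within $r(s)+1$ of $s$. In that case $r(s)\leqslant2R$, and Gronwall's lemma gives $|z-y_k|\leqslant C\delta$ on the window. So, for small $\delta$,
\[
\|\mathcal E(t,s)\|\leqslant2e^{L-\chi r(s)}\mathbf 1_{|t-s|\leqslant r(s)}.
\]

If $|t-s|\leqslant r(s)$, then $(1-2\eta)r(t)\leqslant r(s)\leqslant2r(t)$. Consider the norm $\|v\|_*:=\sup_te^{10Lr(t)}|v(t)|$. By the choice of $\eta$ and $R$,
\begin{align*}
|\Gamma v(t)|&\leqslant4r(t)e^{-7Lr(t)}\|v\|_*\leqslant e^{-5Lr(t)}\|v\|_*,\\
\|\mathcal Ev\|_*&\leqslant\sup_{r\geqslant R}8re^{L-\chi r/2}\|v\|_*\leqslant\|v\|_*/4.
\end{align*}
The path $Y:=z+\Gamma v$ solves \eqref{eq:Y} as soon as
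\[
v=e-\mathcal Ev+\mathcal N(\Gamma v),\qquad\mathcal N(u):=F(\cdot,z+u)-F(\cdot,z)-\partial_2F(\cdot,z)u.
\]
Here $\|e\|_*\leqslant C_1\delta$ and
\[
\|\mathcal N(\Gamma v)-\mathcal N(\Gamma v')\|_*\leqslant L(\|v\|_*\vee\|v'\|_*)\|v-v'\|_*.
\]
For small $\delta$, the right-hand side of the equation is thus a $1/2$-contraction of the ball of radius $2C_1\delta$. Its fixed point defines $Y$.

The construction commutes with translations. On a bounded interval, each Picard iterate starting from $0$ depends only on the data in a bounded interval, and does so continuously by dominated convergence. The iterates converge at a uniform rate. This proves the remaining claims.
\end{proof}

\subsection{Links between trajectories}\label{ss:link}

Fix $\delta\leqslant\delta_0$. We need two consequences of Lemma \ref{l:pi}.

\smallskip
\noindent\textbf{Truncation.} Define $S$-regularity like regularity, but using only the windows with $r\leqslant S$. These form a compact set. So, for each $\omega$, $S$-regularity at $t$ is an open condition on the phase and the initial value. For a causal trajectory it is implied by regularity, and differs from it with probability at most $\pi(S)$. In particular, if the initial values of two causal trajectories are continuous in $g$ for each $\omega$, then their meeting at a given time is an l.s.c.\ family of events.

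\smallskip
\noindent\textbf{Restart.} Let $y$ be causal on $[a,\infty[$, and let $a'\geqslant a$ and $T\geqslant R$ be integers. A window with $s-r<a'$ and $r\geqslant\eta|s-t|$ for some $t\geqslant a'+T$ satisfies $r\geqslant(\eta T/2)\vee\eta|s-a'|$. So, outside an event of probability $\pi(\eta T/2)$, the trajectory $y$ and its restriction to $[a',\infty[$ have the same regular times in $[a'+T,\infty[$.

\smallskip
Given $x_*\in\R^d$ and integers $a'\leqslant a$, let $Z_{a',a}$ be the causal trajectory started at time $a$ from the projection on $\BB$ of $\varphi_{a',a}(x_*)-N(a)$. We say that $y$ is \emph{linked to} $y'$ in $]m,n[$ if some $Z_{a',a}$ with $a'\geqslant m$ meets $y$ at $t$ and $y'$ at $t'$, where $m<t<t'<n$.

\begin{proposition}\label{p:link}
There are $x_*\in\R^d$ and numbers $\kappa(K)\to0$ with the following property. For every phase, every $m\in\Z$ and all causal trajectories $y,y'$ started by time $m$, the probability that $y$ is linked to $y'$ in $]m,m+K[$ is at least $1-\kappa(K)$.
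\end{proposition}

\begin{proof}
For two solutions to \eqref{eq:main}, write $X\approx X'$ if, for some integer $a$, the restrictions of $X-N$ and $X'-N$ to $[a,\infty[$ meet infinitely often. This then holds for all larger $a$. The relation depends only on the phase and on the tails of the paths $X$ and $X'$.

\smallskip
\emph{Step 1.} Start two trajectories at time $1$ from independent uniform points of $\BB$. Partition $\BB$ into $q$ cells of diameter less than $\delta$. Let $p_i$ be the conditional probability, given $\omega$, that the first trajectory is regular at $n$ and lies in the $i$-th cell at that time. For $n>R$, the two meet at $n$ with probability at least
\[
\E\sum_ip_i^2\geqslant\frac1q\Big(\E\sum_ip_i\Big)^2\geqslant\frac1{4q}.
\]
So they meet infinitely often with probability at least $1/(4q)$. By Fubini's theorem, there is $x_*$ such that
\[
\Xi:=\{x\in\R^d:\varphi_{1,\cdot}(x)\approx\varphi_{1,\cdot}(x_*)\}
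\]
has positive Lebesgue measure with positive $\mu\otimes\PP$-probability. This set depends only on $g$ and on the increments of $\omega$ after time $1$.

\smallskip
\emph{Step 2.} Let $\psi$ be a step whose derivative is supported close to $1$. For $u\in\R^d$, let $f_x(u)$ be the value of $\varphi_{0,1}(x)$ for the driving path $\omega+u\psi$. Its derivative in $u$ is $\int M_{s,1}\sigma(s)\dot\psi(s)ds$. We can thus arrange that $\|\sigma(1)^{-1}Df_x-I\|\leqslant1/2$ everywhere. The maps $f_x$ are then uniformly bi-Lipschitz bijections, and $|f_x-f_{x'}|\leqslant e^L|x-x'|$. Approximating $\mathbf 1_\Xi$ by continuous functions, we see that $x\mapsto\mathbf 1_\Xi\circ f_x$ is continuous in $\LL^1_{\rm loc}$.

So there are a ball $\mathcal U$, a number $c>0$ and a measurable function $\Delta\geqslant0$ of $(g,\omega_{|\R_+})$, not a.e.\ zero, such that
\[
\Leb\{u\in\mathcal U:f_x(u)\in\Xi,\ f_{x'}(u)\in\Xi\}\geqslant c\Leb(\mathcal U)\quad\text{if }|x|,|x'|<\Delta.
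\]
Let $T$ and $\Omega_0\subset G\times\Omega$ be the integer and the event given by Lemma \ref{l:average}.(2).

Given causal $y$ and $y'$, let $E_n$ be the event that both $N+y$ and $N+y'$ are related by $\approx$ to $\varphi_{n,\cdot}(x_*)$. The Cameron--Martin formula reads $\E f=\E(f(\omega+u\psi)\varrho_u)$, where $\varrho_u>0$ is continuous in $u$. Average it over $u\in\mathcal U$. If $y$ and $y'$ have started by time $-T$, we get
\[
\PP(E_1|\G_{-T})\geqslant p(g,\omega):=c\,\E\Big(\mathbf 1_{\Omega_0}(g,\cdot)\inf_{u\in\mathcal U}\varrho_u\,\Big|\,\F_{-T}\Big).
\]
The function $p$ does not depend on the trajectories and is not a.e.\ zero. By ergodicity, there is a phase $g_0$ such that $\limsup_np(\Theta^n(g_0,\omega))>0$ a.s.

Consider any causal pair at the phase $g_0$, and put $E:=\bigcup_{n\geqslant n_0}E_n$. By translation, $\PP(E|\G_{n-T})\geqslant p\circ\Theta^n$ for large $n$. L\'evy's zero-one law gives $\PP(E)=1$. Since $\BB$ is absorbing, and by the restart property, $y$ is then a.s.\ linked to $y'$ in $]n_0,\infty[$, for every $n_0$.

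\smallskip
\emph{Step 3.} Fix $\eps>0$, and $n_0\geqslant R$ with $2\pi(\eta n_0/2)\leqslant\eps$. We claim that there are $K$ and a neighborhood $\mathcal V$ of $g_0$ such that, for $g\in\mathcal V$, every causal pair started at time $0$ is linked in $]n_0,K[$ with probability greater than $1-\eps$.

Otherwise, there are phases $g_k\to g_0$ and causal pairs which are linked in $]n_0,k[$ with probability at most $1-\eps$. Lemma \ref{l:young} provides a limit causal pair at the phase $g_0$. Fix $K$. Once regularity is replaced by $S$-regularity, being linked in $]n_0,K[$ is an open condition. It involves finitely many trajectories and times. So the limit pair is linked in $]n_0,K[$ with probability at most $1-\eps+C_K\pi(S)$. Letting $S\to\infty$ and then $K\to\infty$ contradicts Step 2.

By minimality, there is $K'$ such that every phase enters $\mathcal V$ within $K'$ steps. Restart $y$ and $y'$ at that time. This shows that we can take $\kappa(K+K')\leqslant2\eps$.
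\end{proof}

\subsection{Adapted solutions}\label{ss:adapted}

The three lemmas of this subsection hold whether or not some exponent vanishes. In the first two, the phase is $g_*$ and $m_k<n_k$ are integers.

\begin{lemma}\label{l:sync}
Let $X=N+Y$ be an adapted $\theta$-almost periodic solution. If $n_k-m_k\to\infty$ and $y_k$ is a causal trajectory started at $m_k$, then $y_k(n_k)-Y(n_k)\to0$ in probability.
\end{lemma}

\begin{proof}
The range of $\widehat X$ is relatively compact in $\LL^0(\F_0)$. So there are functions $\xi_k$ of the increments of $B$ on $[m_k+1,n_k]$ such that $X(n_k)-\xi_k\to0$ in probability. Regard $X(n_k)$ as $\varphi_{m_k,n_k}(X(m_k))$, with $X(m_k)$ a Borel function of the increments before $m_k$.

Remark \ref{r:surgery}, applied at time $m_k$ to $Y$ and $y_k$, gives a path $B_k$ such that $X(n_k,B_k)=N(n_k)+y_k(n_k)$. It has the same increments as $B$ outside $[m_k,m_k+1]$, so $\xi_k(B_k)=\xi_k$. By Lemma \ref{l:girsanov}, $N(n_k)+y_k(n_k)-\xi_k\to0$ in probability.
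\end{proof}

\begin{lemma}\label{l:pinch}
If $\E\diam\Phi_{m_k,n_k}(\BB)\to0$ for some $m_k<n_k$, then every $\theta$-almost periodic solution is adapted.
\end{lemma}

\begin{proof}
Let $f(t)$ be the distance in $\LL^0$ from $\widehat X(t)$ to the $\F_0$-measurable variables. This is an almost periodic function. For $t\geqslant0$, comparison with the trajectory started from $0$ at time $m_k$ gives
\[
f(n_k+t)\leqslant e^{Lt}\,\E\diam\Phi_{m_k,n_k}(\BB).
\]
By Bochner's criterion, a subsequence of $f(n_k+\cdot)$ converges uniformly on $\R$. Its limit is almost periodic and vanishes on $\R_+$, hence everywhere. So $\sup f=0$.
\end{proof}

\begin{lemma}\label{l:neg}
If $\lambda_1<0$, then $\diam\Phi_{0,n}(\BB)\to0$ $\mu\otimes\PP$-almost everywhere.
\end{lemma}

\begin{proof}
Put $\lambda:=|\lambda_1|$. Along $\varphi_{0,\cdot}(0)$, Theorem \ref{t:lyap} gives $\|M_{s,t}\|\leqslant Ce^{-\lambda(t-s)+\lambda t/4}$ for $0\leqslant s\leqslant t$, where $C$ is an a.s.\ finite function of $(g,\omega_{|\R_+})$. Put
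\[
w(t):=\sup_{0\leqslant s\leqslant t}e^{3\lambda s/4}|\varphi_{0,s}(x)-\varphi_{0,s}(0)|.
\]
By variation of constants, $w\leqslant C|x|+2CLw^2/\lambda$. By continuity, $w\leqslant2C|x|$ at all times if $|x|<\Delta:=\lambda/(8C^2L)$. Lemma \ref{l:average}.(2) and a translation now show that $E:=\{\diam\Phi_{0,n}(\BB)\to0\}$ has positive measure. Since $\Theta^{-1}E\subset E$, it has full measure.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{ss:proof}

Fix $\delta\leqslant\delta_0$, $\eps\in]0,1[$, an integer $K_0\geqslant0$, and two $\BB$-valued $\F_0$-measurable variables $\zeta^0,\zeta^1$. Let $Y^i_a$ be the causal trajectory started from $\zeta^i\circ\theta_a$ at time $a$.

\smallskip
\emph{Step 1.} We define an l.s.c.\ family of events $E(g)$ of large probability. Choose integers $l_j\geqslant1$ with $\kappa(l_j)\leqslant\eps4^{-j}/80$, and put $K_{j+1}:=K_j+l_j$. The $l_j$ do not depend on $K_0$. Consider the indexed families
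\[
\mathcal C_0:=(Y^0_{-K_1},Y^1_{-K_1})\quad\text{and}\quad\mathcal C_j:=(Y^0_a)_{-5K_{j+1}<a\leqslant-K_{j+1}}\ ;\ j\geqslant1.
\]
A pair $(y,y')\in\mathcal C_j\times\mathcal C_{j+1}$ is \emph{sound} if $y'$ is linked to $y$ in $]-K_{j+1},-K_j[$ and $y$ is linked to $y'$ in $]K_j,K_{j+1}[$. Let $E_j(g)$ be the event that the proportion of unsound pairs is at most $2^{-j}/20$.

This event is a finite union of finite intersections of meeting events, so it is l.s.c. By Proposition \ref{p:link} and Markov's inequality, $\PP(E_j(g)^c)\leqslant\eps2^{-j-1}$. Thus $E(g):=\bigcap_jE_j(g)$ is l.s.c., and $\PP(E(g))\geqslant1-\eps$ for every $g$.

\smallskip
\emph{Step 2.} Assume that $\theta_m\omega\in E(g+m)$, $\theta_n\omega\in E(g+n)$ and $n-m>2K_1$. We claim that, for all $i,i'\in\{0,1\}$, a finite route leads from $Y^i_{m-K_1}$ to $Y^{i'}_{n-K_1}$, with its meeting times in $]m+K_0,n-K_0[$.

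Choose $j\geqslant1$ with $2K_j<n-m\leqslant2K_{j+1}$. Consider the families translated by $m$. Start from $Y^i_{m-K_1}$, and pick independent uniform members of $\mathcal C_1,\dots,\mathcal C_j$. The probability that some consecutive pair is unsound is at most $1/10+1/20<1/5$. So more than four fifths of the members of $\mathcal C_j$ can be reached from $Y^i_{m-K_1}$ by a route in $]m+K_0,m+K_j[$.

In the same way, more than four fifths of the members of $\mathcal C_j$ translated by $n$ lead to $Y^{i'}_{n-K_1}$ by a route in $]n-K_j,n-K_0[$. The two translates of $\mathcal C_j$ share at least half of their members. So one member has both properties. Since $m+K_j<n-K_j$, the two routes can be concatenated.

\smallskip
\emph{Step 3.} Fix a phase $g_1$ and an event $\Omega_1\subset E(g_1)$ of positive probability, disjoint from $\theta_k\Omega_1$ for $1\leqslant k\leqslant2K_1$. As $\theta_1$ is aperiodic, every event of positive probability contains such a set. Apply Lemma \ref{l:select} to the two families $\Omega_1\cap E(g)$ and $\Omega$. It gives events
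\[
I(g)\subset\Omega_1\cap E(g),\qquad I(g_1)=\Omega_1,
\]
such that $g\mapsto\mathbf 1_{I(g)}$ is continuous in $\LL^2$. Call $n$ a \emph{marker} if $\theta_n\omega\in I(g+n)$. Distinct markers are more than $2K_1$ apart.

For every $g$, the markers are a.s.\ unbounded in both directions, because
\[
\frac1n\sum_{k=1}^n\mathbf 1_{I(g\pm k)}\circ\theta_{\pm k}\xrightarrow[n\to\infty]{\LL^2}\int_G\PP(I(g'))\mu(dg')>0.
\]
Indeed, the means converge by unique ergodicity. The covariances tend to $0$ uniformly as the lag grows, since $\theta$ is mixing and the indicators form a compact subset of $\LL^2$. It follows that the first positive marker $\nu(g)$ is finite and continuous in probability.

\smallskip
\emph{Step 4.} Fix a measurable $\iota:\Omega\to\{0,1\}$. The finite routes made of trajectories $Y^i_a$ and $Z_{a',a}$ are described by finite lists of integers. For each list, consider the event that $0$ is a marker and that the list describes a route from $Y^{\iota}_{-K_1}$ to $Y^{\iota\circ\theta_\nu}_{\nu-K_1}$, with meeting times in $]K_0,\nu-K_0[$. These families are l.s.c. Together with $I(g)^c$, they cover $\Omega$ a.s.\ by Step 2. So Lemma \ref{l:select} selects a list $\mathbf d(g,\omega)$, continuously in probability.

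For each marker $n$, translate by $n$ the route $\mathbf d(g+n,\theta_n\omega)$. Concatenating gives a route indexed by $\Z$. Let $Y$ be the solution assigned to it by Lemma \ref{l:shadow}, and put $\xi(g):=Y(0)$. The construction commutes with $\Theta$, so $\Phi_{0,1}(\xi(g))=\xi(g+1)\circ\theta_1$ a.s.

If $g_k\to g$ then, along a subsequence, the markers and the lists a.s.\ become those of $g$ on each bounded interval. By Lemma \ref{l:shadow}, $\xi$ is therefore continuous in probability. Lemma \ref{l:section} proves (1), along with the statement on frequencies. Note also that, at each marker $n$,
\begin{equation}\label{eq:follow}
\big|Y-Y^{\iota\circ\theta_n}_{n-K_1}\big|\leqslant C_0\delta\quad\text{on }[n-K_0,n+K_0].
\end{equation}

\smallskip
\emph{Step 5.} Let $\lambda_1<0$. The map $g\mapsto\E\diam\Phi_{0,n}(\BB)$ is continuous, and the orbit of $g_*$ is dense. So Lemma \ref{l:neg} provides the hypothesis of Lemma \ref{l:pinch}, and every $\theta$-almost periodic solution is adapted. Lemma \ref{l:sync}, with $n_k=0$, shows that any two of them coincide. This proves (2).

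Let $\lambda_1>0$. By Lemmas \ref{l:separate} and \ref{l:sync}, no $\theta$-almost periodic solution is adapted. Take for $\zeta^0,\zeta^1$ the two points of Lemma \ref{l:separate}, and choose $2C_0\delta<c$ and $\eps<c$. There is an integer $t\geqslant l_0$ such that, at the phase $g_*$, the event $\Omega_2:=\{|Y^0_0(t)-Y^1_0(t)|>c\}$ has probability greater than $c$. Take
\[
K_0=t,\qquad g_1=g_*+K_1,\qquad\Omega_1\subset E(g_1)\cap\theta_{K_1}\Omega_2.
\]
By \eqref{eq:follow} with $n=K_1$, the value $Y(t)$ determines $\iota(\theta_{K_1}\omega)$ whenever $\theta_{K_1}\omega\in\Omega_1$. So functions $\iota$ which differ on a non-null subset of $\Omega_1$ give different solutions. This proves (3).

\smallskip
\emph{Step 6.} To prove (4), choose an integer $a\geqslant0$ such that $\varphi_{0,a}(x)-N(a)\in\BB$ with probability at least $1-\eps$, at the phase $g_*$. Let $\zeta^0\circ\theta_a=\zeta^1\circ\theta_a$ be the projection of this variable on $\BB$.

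Take an integer $q>2K_1$. In Steps 3 and 4, replace $G$ by the orbit closure of $(g_*,0)$ in $G\times\Z/q\Z$, on which the translation is again a minimal isometry. Replace $\Omega_1\cap E(g)$ by the l.s.c.\ family which equals $E(g)$ when the second coordinate is $a+K_1$, and is empty otherwise. The markers are still more than $2K_1$ apart. We may now prescribe that $I$ is the whole of $E(g_*+a+K_1)$ at the $(a+K_1)$-th point of the orbit.

Steps 3 and 4 and the first part of Lemma \ref{l:section} are otherwise unchanged. The time $a+K_1$ is a marker with probability at least $1-\eps$. By \eqref{eq:follow}, with probability at least $1-2\eps$,
\[
|X(t)-\varphi_{0,t}(x)|\leqslant C_0\delta\quad\text{on }[a+l_0,a+l_0+2K_0].
\]
As $\delta$, $\eps$ and $K_0$ are arbitrary, (4) follows.\qed

\section{A chaotic example and a counterexample}\label{s:ex}

Let $d=2$, $K\geqslant1$ and $h\in]0,1/4[$. Let $\varrho\geqslant0$ be smooth and $1$-periodic, supported in $[0,h]+\Z$, with $\int_0^1\varrho=1$. Put
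\[
\beta(t,x):=K\big(\varrho(t)\sin x_2,\ \varrho(t-1/2)\sin x_1\big).
\]
For an almost periodic sequence $(\alpha_n)_{n\in\Z}$ in $]0,1]$, consider
\begin{equation}\label{eq:ex}
dX(t)=\big(-X(t)+\alpha_{\lfloor t\rfloor}\beta(t,X(t))\big)dt+dB(t).
\end{equation}
The drift is smooth and Assumption \ref{ass} holds. Since $\beta$ is divergence free, $\lambda_1+\lambda_2=-2$. We use the same ball $\BB$ and the same constant $L$ for all the sequences.

\subsection{A positive exponent}

\begin{proposition}\label{p:chaos}
For every $H\in]0,1[$, there are $K$ and $h$ such that $\lambda_1>0>\lambda_2$ for every almost periodic sequence with values in $[1/2,1]$.
\end{proposition}

\begin{proof}
Consider the trajectory started from $0$ at time $0$. Its coordinates are bounded by $2K$, whatever $h$ is. The $j$-th kick takes place on $[j/2,j/2+h]$. Let $X_i$ be the coordinate of the solution on which it does not act, and let $c_j$ be the mean of $\cos X_i$ over the kick, weighted by its profile.

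Between kicks, $e^tM_{0,t}$ is a product of shears. The coordinates of the image of a fixed nonzero vector, listed in the order in which they are updated, satisfy
\[
v_{j+1}=v_{j-1}+\alpha_{\lfloor j/2\rfloor}Kc_jv_j.
\]
Call the kick \emph{weak} if $|v_{j+1}|<\sqrt K|v_j|$. This forces $c_j$ into an $\F_{j/2-1/4}$-measurable interval of length at most $4K^{-1/2}$.

Given $\F_{j/2-1/4}$, the variable $X_i(j/2)$ is Gaussian, with a positive variance which depends only on $H$. So its cosine falls in a given interval of length $l$ with conditional probability at most $C\sqrt l$. For fixed $K$, $c_j-\cos X_i(j/2)\to0$ in probability as $h\to0$, uniformly in $j$ and in the sequence. Taking $K$ large and then $h$ small, each kick is thus weak with probability at most $1/20$.

Put $n_j:=|v_{j-1}|\vee|v_j|$. We always have $n_{j+1}\geqslant n_j/(1+K)$. If neither of the kicks $j-1$ and $j$ is weak, then $n_{j+1}\geqslant\sqrt Kn_j$. Therefore
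\[
\lambda_1\geqslant-1+2\Big(\frac9{20}\log K-\frac1{10}\log(1+K)\Big),
\]
which is positive for large $K$.
\end{proof}

By Theorem \ref{t:main}, each of these equations has a continuum of $\theta$-almost periodic solutions, and none is adapted. From now on, $K$ and $h$ are fixed as in Proposition \ref{p:chaos}.

\subsection{An equation without $\theta$-almost periodic solution}

\begin{theorem}\label{t:counter}
For every $H\in]0,1[$, there is a sequence $(\alpha_n)$ in $]0,1]$, which is a uniform limit of periodic sequences, such that Equation \eqref{eq:ex} has no $\theta$-almost periodic solution. Its exponents are $\lambda_1=0$ and $\lambda_2=-2$.
\end{theorem}

The sequence will contain long contracting stretches, so that any $\theta$-almost periodic solution is adapted by Lemma \ref{l:pinch}. Yet the past of time $0$ will be slightly expanding at every scale, which contradicts Lemma \ref{l:sync}.

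A \emph{word} $w$ is a finite sequence in $]0,1]$, and $w^n$ is its $n$-fold repetition. Let $\lambda(w)$ be the top exponent of \eqref{eq:ex} when $w$ is repeated periodically. Both upper and lower shears occur, so the only factor of $\R^2$ is $\R^2$ itself.

Let $\mathcal W$ be a finite set of words of equal length, and let $\eps>0$. Lemma \ref{l:block} and Remark \ref{r:nonlinear} give $T$, $D$ and $c$ common to these words, with $\E D\leqslant\eps$ and $T$ a multiple of their length. The \emph{block} $\overline w$ is the repetition of $w$ of length $T$. Estimate \eqref{eq:block} holds, with $\gamma_W=\lambda(w)$, on any interval $[m,m+T[$ where the sequence reads $\overline w$. Summing it over consecutive blocks gives two facts.
\begin{enumerate}
\item[(a)] If $u$ is a concatenation of blocks $\overline w$, $w\in\mathcal W$, then $\lambda(u)$ is within $\eps$ of the mean of $\lambda(w)$ over these blocks.
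\item[(b)] The function $\lambda$ is continuous on words of a given length. Indeed, a small change in $w$ changes $\log|M_{m,m+T}v|$ by less than $\eps T$, uniformly in $\omega$ and in the data at time $m$.
\end{enumerate}

Given $\gamma>0$, take $\eps=\gamma/4$. A concatenation of $n$ blocks is \emph{$\gamma$-expanding} if, for every $j\leqslant n$, the mean of $\lambda(w)$ over its last $j$ blocks is at least $\gamma$. Below, $z$ is the difference of two arbitrary causal trajectories.

\begin{lemma}\label{l:recover}
Fix $\mathcal W$, $\gamma$ and $T$ as above. For every $\eps'>0$, there is $\rho>0$ with the following property. For every $\rho'>0$ and all $n\geqslant n(\rho')$, if the sequence is $\gamma$-expanding on $[-nT,0[$, then
\[
\PP\big(|z(-nT)|\geqslant\rho',\ |z(0)|<\rho\big)\leqslant\eps'.
\]
\end{lemma}

\begin{proof}
Let $\Delta_i$ be the increment of $\log|z|$ on $[-iT,-(i-1)T]$, set to $0$ if $z=0$. We have $|\Delta_i|\leqslant LT$. By Birkhoff's theorem and Azuma's inequality, there is $j_0$ such that, with probability at least $1-\eps'$,
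\[
\sum_{i=1}^jD\circ\theta_{-iT}\leqslant\frac{\gamma j}2\quad\text{and}\quad\sum_{i=1}^j\big(\Delta_i-\E(\Delta_i|\G_{-iT})\big)\geqslant-\frac{\gamma Tj}4
\]
for all $j\in[j_0,n]$. The rank $j_0$ does not depend on $n$, on the sequence or on the trajectories.

Work on this event, and assume that $|z(-nT)|\geqslant\rho'$. Let $j\leqslant n$ be maximal such that $|z(-iT)|\leqslant c$ for $1\leqslant i\leqslant j$. If $j\geqslant j_0$, Remark \ref{r:nonlinear} gives
\[
\log\diam\BB\geqslant\log|z(0)|\geqslant\log|z(-jT)|+\gamma Tj/4.
\]
For large $n$, this excludes $j=n$. So $|z(-(j+1)T)|>c$, and $|z(-jT)|\geqslant ce^{-LT}$. The same inequality now bounds $j$ by a constant $j_1$ which is independent of $\rho'$. Hence $|z(0)|\geqslant\rho:=ce^{-LT(j_1+1)}$.
\end{proof}

By stationarity of the noise, the lemma holds with any integer in place of the final time $0$.

\begin{proof}[Proof of Theorem \ref{t:counter}]
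We construct $\rho_*>0$ and, for $k\geqslant1$, two words $u_k,v_k$ of equal length such that
\[
\lambda(v_k)<0<\lambda(u_k),\qquad\|u_k-v_k\|_\infty\leqslant2^{1-k},
\]
and such that the following property holds.
\begin{enumerate}
\item[$(P_k)$] For every $\rho'>0$ and all large $n$, if the sequence reads $u_k^n$ on $[-t,0[$, then
\[
\PP\big(|z(-t)|\geqslant\rho',\ |z(0)|<\rho_*\big)\leqslant\tfrac12-2^{-k-1}.
\]
\end{enumerate}

\emph{Step 1.} Take $u_1=(1)$, so that $\lambda(u_1)>0$ by Proposition \ref{p:chaos}. Take $v_1=(\alpha)$ with $\alpha\|\partial_2\beta\|_\infty<1$, so that $\lambda(v_1)<0$. Lemma \ref{l:recover}, with $\mathcal W=\{u_1\}$ and $\eps'=1/4$, gives $\rho_*$ and $(P_1)$. An incomplete first block only changes $|z|$ by a bounded factor.

\smallskip
\emph{Step 2.} Let $u_k$ and $v_k$ be given. By (b), $\lambda$ is continuous on the segment from $v_k$ to $u_k$. Before its first zero, it is negative and nonconstant. So this segment contains words $w,w'$ with
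\[
\|w-w'\|_\infty\leqslant2^{-k}\quad\text{and}\quad\lambda(w')<\lambda(w)<0.
\]
Choose positive integers $p,q$ and a number $\gamma>0$ such that
\[
\frac{p\lambda(w')+q\lambda(u_k)}{p+q}\leqslant-2\gamma\quad\text{and}\quad\frac{p\lambda(w)+q\lambda(u_k)}{p+q}\geqslant2\gamma.
\]
For $\mathcal W=\{w,w',u_k\}$ and $\eps'=2^{-k-2}$, let $T_k$ and $\rho_k$ be the block length and the radius of Lemma \ref{l:recover}. Choose $n_k\geqslant k$ such that the inequality of $(P_k)$ holds for the word $\overline u_k^{\,n_k}$ and for $\rho'=\rho_k\wedge1$. Put
\[
u_{k+1}:=\overline w^{\,pm}\,\overline u_k^{\,qm}\quad\text{and}\quad v_{k+1}:=\overline{w'}^{\,pm}\,\overline u_k^{\,qm},
\]
where $m>n_k$ is a large integer. The point is that $\rho_k$ and $n_k$ do not depend on $m$. By (a), $\lambda(v_{k+1})<0<\lambda(u_{k+1})$.

In $u_{k+1}$ the blocks of positive exponent come last, so $u_{k+1}^n$ is $2\gamma$-expanding for every $n$. Remove its last $n_k$ blocks. The sum of the exponents over the last $j$ remaining blocks equals $j\lambda(u_k)\geqslant2\gamma j$ if $j\leqslant qm-n_k$. In any case, it is at least $2\gamma j-n_k\lambda(u_k)$. So, for large $m$, the remaining word is $\gamma$-expanding for every $n$.

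Apply Lemma \ref{l:recover} up to time $-n_kT_k$, and then $(P_k)$ on $[-n_kT_k,0]$. This proves $(P_{k+1})$, because
\[
2^{-k-2}+\tfrac12-2^{-k-1}=\tfrac12-2^{-k-2}.
\]
Finally, $\lambda(w)<0$, and the hull of a periodic sequence is finite. So Lemma \ref{l:neg} applies at each of its phases. Increasing $m$, we can ensure that the image of $\BB$ under the flow across $\overline w^{\,pm}$ has mean diameter at most $1/k$.

\smallskip
\emph{Step 3.} Extend $u_k$ periodically, with a period ending at time $0$. The word $u_{k+1}$ is a concatenation of words taken from the segment between $u_k$ and $v_k$. So two consecutive extensions differ by at most $2^{1-k}$, and they converge uniformly to a sequence $(\alpha_n)$ in $[\alpha,1]$. Since $u_{k+1}$ ends with $u_k$, this sequence reads $u_k$ just before time $0$, for every $k$.

Assume that \eqref{eq:ex} has a $\theta$-almost periodic solution. The sequence contains the stretch $\overline w^{\,pm}$ of every stage, so this solution is adapted by Lemma \ref{l:pinch}. Start two trajectories at time $-n_kT_k$ from two fixed points of $\BB$ at distance $1$. By Lemma \ref{l:sync}, their difference at time $0$ tends to $0$ in probability as $k\to\infty$. But by the choice of $n_k$, it is at least $\rho_*$ with probability at least $1/2$. This is a contradiction.

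By Theorem \ref{t:main}, one of the exponents vanishes. Their sum is $-2$, so $\lambda_1=0$ and $\lambda_2=-2$.
\end{proof}

\begin{remark}
Theorem \ref{t:counter} shows that the hypothesis on the exponents cannot be dropped from Theorem \ref{t:main}. It does not say that every equation with a zero exponent lacks a $\theta$-almost periodic solution, and we do not characterize those which do. Our example is limit periodic. We do not know whether a smooth quasi-periodic one exists.
\end{remark}

\end{document}
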